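\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\grow}{\mathrm{GROW}}
\newcommand{\growbd}{\mathrm{GROW}^{\mathrm{bd}}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\Srel}{S_{\mathrm{rel}}}
\newcommand{\Tbd}{\Theta_{\mathrm{bd}}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\Mc}{\mathtt{M}_1^{\mathrm{c}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}

\title{Boundary Priors for Surrounding Alternatives:\\ Bounded Loss of E-Power in the Plane,\\ Unbounded Loss in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

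\begin{abstract}
We test a simple null for a $d$-dimensional random vector, assumed to have a moment generating function, within the exponential family that it generates. The alternative consists of the members whose mean lies outside a neighbourhood of the null mean; this neighbourhood has compact closure in the interior of the mean space. For $d=1$, Gr\"unwald, Hao and Balsubramani proved that the worst-case growth-optimal e-variable is a Bayes factor with a prior on the boundary of the neighbourhood, and they left $d>1$ open. We show that for $d=2$ some boundary Bayes factor is always within $\log(2e)$ of optimal, and that this constant cannot be lowered below $\log 2$. For $d\ge3$ no constant suffices, even for Kullback--Leibler balls. Given a radius $r$, a horizon $N$ and $\epsilon>0$, we construct a finitely supported null such that, at every sample size $n\le N$, the optimal worst-case e-power is at least $nr-\epsilon$ while that of every boundary Bayes factor is at most $\epsilon$. For a second null, with one observation and large $r$, the optimal worst-case e-power is $r-O(\log r)$ against the boundary and zero against the whole alternative.
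\end{abstract}

\section{Introduction}
E-variables measure evidence in a way that remains valid under optional continuation \citep{GHK24,RGVS23}. Against a composite alternative, a standard choice is the GROW e-variable, which maximizes the worst-case expected logarithm, or \emph{e-power}. If the alternative surrounds the null, one expects only its boundary to matter, since parameters further out should be easier to detect. \citet[Theorem 3]{GHB24} confirmed this for one-dimensional exponential families. They left higher dimensions open, suggesting that the GROW e-variable remains a Bayes factor with a boundary prior, possibly under further regularity conditions. In this paper we ask how much of their theorem survives without such conditions. The answer changes between dimensions one and two, and again between two and three.

To be precise, let the null $P_0$ be a distribution for $Y\in\reals^d$ whose support $\cY$ lies in no hyperplane, and assume that $Z(\theta):=\E_0[e^{\theta^\top Y}]$ is finite near $\theta=0$. For $\theta\in\Theta:=\{Z<\infty\}$ let $P_\theta$, with expectation $\E_\theta$, have density
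\[
\ell_\theta(y):=e^{\theta^\top y}/Z(\theta)
\]
relative to $P_0$. We regard $\log\ell_\theta$ as an affine function on all of $\reals^d$. The map $\mu(\theta):=\E_\theta[Y]$ is a homeomorphism from the interior of $\Theta$ onto an open set $\M^\circ$, with inverse $\theta(\mu)$. We do not require the null mean $\mu_0$ to be zero or to be a possible outcome. The alternative is given by a set of means $\M_1\subset\conv(\cY)$ subject to:

\paragraph{Condition SUR:} The set $\Mc:=\conv(\cY)\setminus\M_1$ is open and connected, contains $\mu_0$, and has a compact closure contained in $\M^\circ$.

\medskip\noindent
Let $\Theta_1$ be the set of $\theta\in\Theta$ for which $P_\theta$ has a mean in $\M_1$. Let $\Tbd\subset\Theta_1$ be the image under $\theta(\cdot)$ of the boundary of $\Mc$; it is compact. A prior $W$ defines the Bayes factor $\ell_W:=\int\ell_\theta\,dW(\theta)$, which is the density of the mixture $P_W$. We call $W$ a \emph{boundary prior} if $W(\Tbd)=1$, and we compare three numbers:
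\begin{align}
\BF&:=\sup_{W:\,W(\Tbd)=1}\ \inf_{\theta\in\Theta_1}\E_\theta[\log\ell_W],\nonumber\\
\grow&:=\sup_S\inf_{\theta\in\Theta_1}\E_\theta[\log S],\qquad
\growbd:=\sup_S\inf_{\theta\in\Tbd}\E_\theta[\log S].\label{eq:three}
\end{align}
Here $S$ ranges over e-variables, so $\BF\le\grow\le\growbd$. The first gap is the e-power lost by insisting on a boundary prior. The second is the e-power wrongly promised by checking the boundary alone. The suprema of these gaps over all problems satisfying Condition SUR are as follows, in natural logarithms.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
$\grow-\BF$ & $0$ & in $[\log2,\ \log(2e)]$ & $\infty$\\
$\growbd-\grow$ & $0$ & in $[\frac12\log\frac98,\ \log(2e)]$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
The column $d=1$ is the theorem of \citet{GHB24}. The other two columns are proved here.

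Section~\ref{sec:plane} treats the plane. Theorem~\ref{thm:plane} bounds the \emph{sum} of the two gaps by $\log(2e)$, which is less than $2.45$ bits. The bound is nonasymptotic and needs no convexity, star-shapedness or smoothness of $\Mc$. Its proof bounds the loss by the expected logarithm of one over the halfspace depth of the true parameter in the posterior. Theorem~\ref{thm:square} obtains the lower bounds from nulls with nine atoms.

Section~\ref{sec:space} treats $d\ge3$, with $Y$ the mean of $n$ i.i.d.\ outcomes and $\Mc$ a Kullback--Leibler (KL) ball of radius $r$ per outcome. This is the case that \citet{GHB24} emphasize. Theorem~\ref{thm:useless} constructs a null for which boundary Bayes factors lose almost all of the available e-power $nr$, for all $n$ up to a prescribed horizon. For the same null, the e-variable $\Srel$ of \citet{GHB24}, which maximizes over the boundary instead of averaging over it, is almost optimal. Theorem~\ref{thm:notlf} constructs, for each large $r$, a null for which the second gap is at least $r-O(n\log r)$. In Section~\ref{sec:depth} we prove the depth inequality and show that this last example, at $n=1$, is optimal to first order in terms of the size of the sample space.

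\subsection{Background on GROW e-variables}
An e-variable is a statistic $S=S(Y)\ge0$ with $\E_0[S]\le1$. We set $\E_\theta[\log S]=-\infty$ if the negative part is not integrable. The GROW criterion is due to \citet{GHK24}. They show, under finiteness and attainment conditions, that it is met by the Bayes factor whose prior minimizes $D(P_W\|P_0)$. \citet{RLRR26} prove much more general versions of this duality. These theorems do not say where the optimal prior puts its mass. \citet{AC26} find GROW e-variables explicitly for the mean of a bounded real random variable. We know of no published bound on either gap for $d>1$ that is uniform over nulls.

From the duality we need only the elementary half. For a boundary prior $W$, Gibbs' inequality gives $\E_{P_W}[\log S]\le D(P_W\|P_0)$ for every e-variable $S$. Hence
\begin{equation}\label{eq:weak}
\growbd\le D(P_W\|P_0).
\end{equation}
We also use the following standard consequence of data processing, valid for every event $A$:
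\begin{equation}\label{eq:event}
P(A)\log\frac1{P_0(A)}\le D(P\|P_0)+1.
\end{equation}

\subsection{Exponential Families with Finite Support}
All our examples have finite support. Then $\Theta=\reals^d$, and $\M^\circ$ is the interior of $\conv(\cY)$ \citep{BN78,Brown86}. The \emph{KL ball of radius $r>0$} is the open convex set $\{\mu\in\M^\circ:D(P_{\theta(\mu)}\|P_0)<r\}$. We record two routine facts.

\begin{lemma}\label{lem:finite}
Let $\cY$ be finite.

(a) Under Condition SUR, every e-variable $S$ and every vertex $v$ of $\conv(\cY)$ satisfy $\inf_{\theta\in\Theta_1}\E_\theta[\log S]\le\log S(v)$.

(b) Suppose that $P_0(H)<e^{-r}$ for every supporting hyperplane $H$ of $\conv(\cY)$. Then Condition SUR holds with $\Mc$ the KL ball of radius $r$, and $D(P_\theta\|P_0)=r$ for all $\theta\in\Tbd$.
\end{lemma}
\begin{proof}
(a) Choose $u$ such that $v$ is the unique maximizer of $u^\top y$ over $\cY$. As $\lambda\to\infty$, $P_{\lambda u}$ tends to the point mass at $v$. Since $v$ lies outside the closure of $\Mc$, eventually $\lambda u\in\Theta_1$.

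(b) Suppose a limit point of the ball lies on a supporting hyperplane $H$. By compactness of the probability simplex, it is the mean of some $P$ with $D(P\|P_0)\le r$. But then $P(H)=1$, which forces $D(P\|P_0)\ge-\log P_0(H)>r$. So the closure of the ball lies in $\M^\circ$. The last claim follows by continuity.
\end{proof}

\section{Surrounding $\M_1$ for $d=2$}\label{sec:plane}
\subsection{Boundary priors lose at most $\log(2e)$}

\begin{theorem}\label{thm:plane}{\bf [Boundary Bayes factors are GROW up to a constant]}
Let $d=2$ and let Condition SUR hold. Then there is a boundary prior $W$ such that
\[
\E_\theta[\log\ell_W]\ge\growbd-\log(2e)\qquad\text{for all }\theta\in\Theta_1.
\]
In particular, $\BF\le\grow\le\growbd\le\BF+\log(2e)$.
\end{theorem}

Since $Y$ may be a sample mean, the same constant works at every sample size. The prior may depend on the sample size, and we do not claim that it minimizes $D(P_W\|P_0)$ among boundary priors.

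The proof uses the \emph{angular halfspace depth} of \citet{Small87} and \citet{LiuSingh92}; see also \citet{NL24}. For nonzero vectors $\theta_1,\dots,\theta_k\in\reals^d$ and a positive probability vector $\nu=(\nu_1,\dots,\nu_k)$, the depth of $\theta_j$ is
\begin{equation}\label{eq:depth}
\delta_j(\nu):=\min_{v\in\reals^d:\ \theta_j^\top v\ge0}\ \ \sum_{i:\ \theta_i^\top v\ge0}\nu_i\ \ \ge\ \nu_j .
\end{equation}
The dimension enters only through the next lemma, which we prove in Section~\ref{sec:depth}.

\begin{lemma}\label{lem:depth}
If $d=2$, then $\sum_j\nu_j\log(1/\delta_j(\nu))\le\log(2e)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We first handle a fixed finite mixture of alternatives. Let $\theta'_1,\dots,\theta'_k\in\Theta_1$ have positive weights $w_1,\dots,w_k$ summing to one. The open set $\theta(\Mc)$ contains $0$, does not contain $\theta'_j$, and has boundary $\Tbd$. So the segment from $0$ to $\theta'_j$ meets $\Tbd$, and we can write
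\[
\theta'_j=\lambda_j\theta_j\quad\text{with }\theta_j\in\Tbd,\ \lambda_j\ge1.
\]
Let $W$ be the boundary prior that puts weight $w_j$ on $\theta_j$.

Draw an index $J$ with probabilities $w_j$. Given $J=j$, draw $(Y,Y')$ from the maximal coupling of $P_{\theta_j}$ and $P_{\theta'_j}$. Under this coupling either $Y=Y'$, or the ratio $\ell_{\theta'_j}/\ell_{\theta_j}$ is smaller than one at $Y$ and larger than one at $Y'$. The ratio is a nondecreasing function of $\theta_j^\top y$. Hence, almost surely,
\begin{equation}\label{eq:ahead}
\theta_J^\top(Y'-Y)\ge0.
\end{equation}
The conditional distribution of $J$ given $Y$ is the posterior $\nu(Y)$, where $\nu_i(Y)=w_i\ell_{\theta_i}(Y)/\ell_W(Y)$. The exponential form of the likelihood gives
\[
\frac{\ell_W(Y')}{\ell_W(Y)}=\sum_i\nu_i(Y)\,e^{\theta_i^\top(Y'-Y)}
\ \ge\sum_{i:\ \theta_i^\top(Y'-Y)\ge0}\nu_i(Y)\ \ge\ \delta_J(\nu(Y)),
\]
where the last step holds because, by \eqref{eq:ahead}, $v=Y'-Y$ is allowed in \eqref{eq:depth}. Since $\Tbd$ is compact, there is a constant $C$ such that
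\begin{equation}\label{eq:dom}
|\log\ell_{W}(y)|\le C(1+\|y\|)\quad\text{for all $y$ and all boundary priors $W$}.
\end{equation}
We may therefore take logarithms and expectations. As $Y\sim P_W$, this yields
\begin{equation}\label{eq:master}
\sum_jw_j\E_{\theta'_j}[\log\ell_W]\ \ge\ D(P_W\|P_0)-\E_{P_W}\Big[\sum_j\nu_j(Y)\log\frac1{\delta_j(\nu(Y))}\Big].
\end{equation}
By \eqref{eq:weak} and Lemma~\ref{lem:depth}, the right-hand side is at least $c:=\growbd-\log(2e)$.

It remains to find one prior that serves all alternatives. The boundary priors form a convex set, compact and metrizable in the weak topology. For $\theta'\in\Theta_1$, the function $F(W,\theta'):=\E_{\theta'}[\log\ell_W]$ is concave in $W$, and it is continuous in $W$ by \eqref{eq:dom} and dominated convergence. For a continuous concave-convex function on a product of compact convex sets, maximum and minimum may be exchanged \citep{Sion58}. Thus, with $w$ ranging over the probability simplex,
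\[
\max_W\min_{j\le k}F(W,\theta'_j)=\min_w\max_W\sum_jw_jF(W,\theta'_j)\ge c,
\]
where we apply the first part after discarding indices of weight zero. So the closed sets $\{W:F(W,\theta')\ge c\}$, $\theta'\in\Theta_1$, have the finite intersection property. By compactness they have a common element.
\end{proof}

\subsection{Boundary priors can lose one bit}
Neither gap need vanish in the plane, even if $\Mc$ is convex and the e-power is large.

\begin{theorem}\label{thm:square}{\bf [Lower bounds in the plane]}
Let $\epsilon>0$. Each of the following inequalities holds for some problem with $d=2$ that satisfies Condition SUR, in which $|\cY|=9$, $\Mc$ is a square, and $\grow\ge1/\epsilon$:
\[
\text{(a)}\ \ \grow-\BF\ge\log2-\epsilon;\qquad
\text{(b)}\ \ \growbd-\grow\ge\tfrac12\log\tfrac98-\epsilon.
\]
\end{theorem}
\begin{proof}
Let $c_1,c_2,c_3,c_4$ be the points $(1,0),(0,1),(-1,0),(0,-1)$, indexed cyclically. For small $\eta>0$ put
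\[
m_j=(c_j+c_{j+1})/2,\qquad z_j=(1+\eta^2)m_j,\qquad \Mc=\{\mu:\|\mu\|_1<1-\eta\}.
\]
Fix $p>0$ with $\log(1/(12p))>1/\epsilon$, and let $0<\gamma\le2$. The null gives mass $p$ to each $c_j$, mass $\gamma p$ to each $z_j$, and the rest to the origin. Its mean is zero and Condition SUR holds. Below, $o(1)$ refers to $\eta\to0$ with $p$ fixed, uniformly in $\gamma$ and $\theta$.

We first evaluate $\grow$. All eight nonzero points are vertices of $\conv(\cY)$, and any e-variable is at most $1/(4p(1+\gamma))$ at one of them. So Lemma~\ref{lem:finite}(a) gives an upper bound. For a lower bound, note that every $\theta\in\Theta_1$ satisfies $1-\eta\le\E_\theta\|Y\|_1\le(1+\eta^2)P_\theta(Y\ne0)$, so that
\begin{equation}\label{eq:origin}
P_\theta(Y=0)\le2\eta.
\end{equation}
Using the e-variable $\eta+(1-\eta)\mathbf 1_{Y\neq0}/(4p(1+\gamma))$, we conclude that
\begin{equation}\label{eq:growsq}
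\grow=\log\frac1{4p(1+\gamma)}+o(1).
\end{equation}

Now fix $\theta\in\Tbd$. Write $\mu=\mu(\theta)$, $f=\log\ell_\theta$, $\pi_j=P_\theta(c_j)$ and $L=\log(1/p)$. The affine function $f$ is at most $L$ at each $c_j$, and hence on $\{\|y\|_1\le1\}$. Therefore
\[
0\le D(P_\theta\|P_0)=f(\mu)=\eta f(0)+(1-\eta)f\big(\mu/(1-\eta)\big)\le\eta f(0)+L.
\]
So $f(0)\ge-L/\eta$, and
\[
f(z_j)=f(m_j)+\eta^2\big(f(m_j)-f(0)\big)\le f(m_j)+2\eta L .
\]
By symmetry we may assume that $\mu$ lies on the side $y_1+y_2=1-\eta$. The random variable $1+\eta^2-Y_1-Y_2$ is then nonnegative, has mean at most $2\eta$, and is at least $2$ at $c_3$ and $c_4$. Thus $\pi_3+\pi_4\le\eta$. Since $p\,e^{f(m_j)}=\sqrt{\pi_j\pi_{j+1}}$, we obtain
\begin{equation}\label{eq:probes}
p\sum_{j=1}^4\ell_\theta(z_j)\le e^{2\eta L}\Big(\frac{\pi_1+\pi_2}2+3\sqrt\eta\Big)\le\frac12\sum_{j=1}^4\pi_j+o(1).
\end{equation}

For (a), take $\gamma=\eta$. Integrating \eqref{eq:probes} shows that every boundary prior has $\min_j\ell_W(z_j)\le(1+o(1))/(8p)$. By Lemma~\ref{lem:finite}(a), $\BF\le\log(1/(8p))+o(1)$, whereas \eqref{eq:growsq} equals $\log(1/(4p))+o(1)$.

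For (b), take $\gamma=2$. Then \eqref{eq:probes} says that $\sum_jP_\theta(z_j)\le\sum_jP_\theta(c_j)+o(1)$. Let $S_0$ be the e-variable that equals $1/(8p)$ at each $c_j$, $1/(16p)$ at each $z_j$, and $0$ at the origin. In view of \eqref{eq:origin}, the e-variable $\eta+(1-\eta)S_0$ shows that $\growbd\ge\log(1/(8\sqrt2\,p))-o(1)$. This lower bound exceeds \eqref{eq:growsq} by $\log(12/(8\sqrt2))+o(1)=\frac12\log\frac98+o(1)$.
\end{proof}

\section{Surrounding $\M_1$ for $d\ge3$}\label{sec:space}
In this section $P_0$, $P_\theta$ and $\ell_\theta$ refer to a single outcome $X$ with finite support $\cX$, and $\Mc$ is the KL ball of radius $r$ for that outcome. We observe the mean $Y$ of $n$ independent copies of $X$. The family generated by $Y$ has the same mean space, and its likelihood ratios are $\ell_\theta(Y)^n$. We denote the three numbers \eqref{eq:three} for this problem by $\BF_n$, $\grow_n$ and $\growbd_n$. Under the hypothesis of Lemma~\ref{lem:finite}(b), all three are at most $nr$, by \eqref{eq:weak}.

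\subsection{A guarded parabola}
Both examples use the same configuration. Let $e_1,\dots,e_d$ be the standard basis. For an integer $K$ and reals $T>1$ and $1<\kappa\le2$, put
\begin{equation}\label{eq:config}
t_i=2^{i+1},\qquad x_i=t_ie_1+t_i^2e_2,\qquad g_i=T(x_i-\kappa e_3)\qquad(1\le i\le K).
\end{equation}
The support will consist of these points and some of $0,\pm e_1,\dots,\pm e_d$. Each $x_i$ is then a vertex of $\conv(\cX)$. Indeed, for $u_i=(2/t_i)e_1-t_i^{-2}e_2+\kappa^{-1}e_3$ we have
\begin{equation}\label{eq:expose}
u_i^\top x_j=1-(1-t_j/t_i)^2,\qquad u_i^\top g_j=T(u_i^\top x_j-1)\le0,\qquad|u_i^\top e_k|<1.
\end{equation}

The points $g_i$ serve as guards. They will be so distant and so improbable that, inside the KL ball, $\theta^\top x_i$ cannot much exceed $\kappa\,\theta^\top e_3$. The atom at $e_3$ in turn limits $\theta^\top e_3$. So one atom limits the likelihood ratio at all the $x_i$, however many there are. Yet by \eqref{eq:expose}, parameters far outside the ball can still concentrate on any one $x_i$.

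Rapidly spreading points on a convex curve are a familiar source of lower bounds in discrete geometry \citep[e.g.][]{BMN11}. The guards imitate the edge of the parameter space of a family that is not steep \citep{BN78}. The geometric spacing of the $t_i$ is used through the following lemma.

\begin{lemma}\label{lem:lac}
Fix $\theta\in\reals^d$ and write $h_i=\theta^\top x_i$.

(a) Apart from at most two \emph{exceptional} indices, every $i$ satisfies $|h_j|\le4|h_i|$ for all $j\le i$.

(b) For every $b>0$, $\sum_{i:|h_i|\le b}|h_i|\le10b$.

(c) For an interval $I$ of length $\Lambda$, at most $10(1+\Lambda)$ indices have both $h_i\in I$ and $|h_i|\ge1$.
\end{lemma}
\begin{proof}
Write $h_i=\alpha t_i+\beta t_i^2$ and $a_i=\max(|\alpha|t_i,|\beta|t_i^2)$. Then $a_{i+1}\ge2a_i$ and $|h_i|\le2a_i$. Call $i$ exceptional if $|h_i|<a_i/2$. This requires $\alpha\beta\ne0$ and $1/2<|\beta|t_i/|\alpha|<2$, which holds for at most two indices. For any other $i$ and $j\le i$ we have $|h_j|\le2a_i\le4|h_i|$, proving (a).

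The nonexceptional indices in (b) have $a_i\le2b$, so their $a_i$ sum to at most $4b$ and their $|h_i|$ to at most $8b$. The exceptional ones add at most $2b$.

For (c), let $c\ge1$ be the smallest $|h_i|$ among the indices in question. All of them have $|h_i|\le c+\Lambda$. By (b), their number is at most $10(c+\Lambda)/c\le10(1+\Lambda)$.
\end{proof}

\subsection{Boundary Bayes factors with almost no e-power}
The first example defeats boundary priors, and more generally all priors within a prescribed KL divergence $R$ of the null. We compare them with
\[
\Srel:=\frac1{C_n}\max_{\theta\in\Tbd}\ell_\theta(Y)^n,\qquad C_n:=\E_0\Big[\max_{\theta\in\Tbd}\ell_\theta(Y)^n\Big].
\]
This is the e-variable that \citet[Section 3.2]{GHB24} obtain from the normalized maximum likelihood distribution of \citet{Shtarkov87}, taken over the whole boundary.

\begin{theorem}\label{thm:useless}{\bf [Boundary priors can lose almost all e-power]}
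Let $d\ge3$, $0<r\le R$, $N\in\mathbb N$ and $\epsilon>0$. There is a finitely supported $P_0$ on $\reals^d$ whose KL ball of radius $r$ satisfies Condition SUR, and for which the following hold at every sample size $n\le N$.

(a) For every prior $W$ on $\{\theta:D(P_\theta\|P_0)\le R\}$, the Bayes factor $S=\int\ell_\theta(Y)^n\,dW(\theta)$ satisfies $\inf_{\theta\in\Theta_1}\E_\theta[\log S]\le\epsilon$.

(b) $\E_P[\log\Srel]\ge nr-\epsilon$ for every distribution $P$ of $Y$ with mean in $\M_1$.

\noindent In particular, $\BF_n\le\epsilon$ and $\grow_n\ge nr-\epsilon$.
\end{theorem}
\begin{proof}
Choose $L\ge2R+3$ so large that $(1-2e^{-L})^{-N}\le e^{\epsilon/2}$ and $2N(r+1)/L\le\epsilon$. Set
\[
\kappa=2,\qquad B=2L+1,\qquad K=\lceil20e^{NB}/\epsilon\rceil,\qquad T=(2K+2d)L.
\]
Let $\cX$ consist of the points \eqref{eq:config} and of $0,\pm e_1,\dots,\pm e_d$. Give mass $e^{-L}$ to $e_3$, mass $e^{-T}$ to every other nonzero point, and the rest to the origin. Since $(2K+2d)e^{-T}\le e^{-L}$, we have $P_0(X\ne0)\le2e^{-L}<e^{-r}$. The origin is interior to $\conv(\cX)$, so no supporting hyperplane contains it, and Lemma~\ref{lem:finite}(b) applies.

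(a) Suppose that $D(P_\theta\|P_0)\le R$. By \eqref{eq:event}, $P_\theta(X\ne0)\le(R+1)/(L-\log2)\le1/2$. Hence every nonzero $x\in\cX$ satisfies
\[
e^{\theta^\top x}P_0(x)\le P_\theta(x)/P_\theta(0)\le1.
\]
Taking $x=e_3$ and $x=g_i$ gives $\theta^\top e_3\le L$ and $\theta^\top x_i-2\theta^\top e_3\le1$. So $h_i=\theta^\top x_i\le B$ for all $i$. By convexity, $e^{nh}\le1+e^{nB}\max(h,0)/B$ for $h\le B$. Lemma~\ref{lem:lac}(b) and the bound $Z(\theta)\ge P_0(0)\ge1-2e^{-L}$ now give
\[
\frac1K\sum_{i=1}^K\ell_\theta(x_i)^n\le(1-2e^{-L})^{-n}\Big(1+\frac{10e^{nB}}K\Big)\le e^\epsilon.
\]
Integrating against $W$, we find an $i$ with $S(x_i)\le e^\epsilon$. The support of $Y$ has the same convex hull as $\cX$, and $x_i$ is a vertex of it. Lemma~\ref{lem:finite}(a), applied to $Y$, proves (a).

(b) Let $P$ have mean $\mu\in\M_1$. The segment from $\mu_0$ to $\mu$ contains a point $\mu(\theta)$ with $\theta\in\Tbd$. The affine function $\log\ell_\theta$ equals $-D(P_0\|P_\theta)\le0$ at $\mu_0$ and $r$ at $\mu(\theta)$, so it is at least $r$ at $\mu$. Thus $\E_P[\log\Srel]\ge nr-\log C_n$. To bound $C_n$, we maximize separately for each of the $n$ outcomes and apply \eqref{eq:event} to each nonzero atom:
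\[
C_n\le\Big(\sum_{x\in\cX}\max_{\theta\in\Tbd}P_\theta(x)\Big)^n
\le\Big(1+\frac{r+1}L+(2K+2d)\frac{r+1}T\Big)^n\le e^{2n(r+1)/L}\le e^\epsilon.\qedhere
\]
\end{proof}

\subsection{A boundary that is far from least favourable}
In Theorem~\ref{thm:useless} the boundary still predicts the optimal e-power, since $\growbd_n-\grow_n\le\epsilon$. This changes if we remove the origin and put almost all of the null's mass on the parabola.

\begin{theorem}\label{thm:notlf}{\bf [The boundary can overstate the optimal e-power]}
Let $d\ge3$ and let $r$ be sufficiently large, depending on $d$. There is a $P_0$ on $\reals^d$ with finite support $\cX$, $r\le\log|\cX|\le r+5\log r+1$, whose KL ball of radius $r$ satisfies Condition SUR, and such that for all $n\ge1$,
\[
\growbd_n\ge n(r-\log r-7),\qquad\grow_n\le(n-1)\log|\cX|.
\]
In particular, $\grow_1=0$ although $\growbd_1\ge r-\log r-7$.
\end{theorem}
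\begin{proof}
Throughout, $r$ is large and $o(1)$ refers to $r\to\infty$, uniformly in $\theta$. Set
\[
L=r+2\log r,\qquad\kappa=1+1/L,\qquad T=K=\lceil r^3e^L\rceil.
\]
Let $\cG$ consist of the $g_i$ and of the points $\pm e_k$, $4\le k\le d$, and let $\cX=\{x_1,\dots,x_K,e_3\}\cup\cG$. Then $|\cX|=2K+2d-5$ obeys the stated bounds. Give mass $e^{-L}$ to $e_3$ and mass $e^{-T}$ to each point of $\cG$; together these have mass at most $2e^{-L}$. Divide the rest equally among the $x_i$, so that $1/(2K)\le P_0(x_i)\le1/K$.

No three $x_i$ are collinear. So a hyperplane containing three of them has the form $\{u^\top x=0\}$ with $u$ orthogonal to $e_1$ and $e_2$. Such a function $u^\top x$ takes both signs on $\{e_3\}\cup\cG$. Hence $\cX$ lies in no hyperplane, and a supporting hyperplane contains at most two $x_i$. Its mass is at most $2/K+2e^{-L}<e^{-r}$, and Lemma~\ref{lem:finite}(b) applies.

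\emph{Step 1: the upper bound on $\grow_n$.} Every point of $\cX$ is a vertex. For $x_i$ this is \eqref{eq:expose}. The point $g_i$ is exposed by $u_i-\kappa^{-1}e_3$, and each remaining point is exposed by its own direction. Every e-variable $S(Y)$ satisfies
\[
1\ge\sum_{x\in\cX}P_0(x)^nS(x)\ge|\cX|^{1-n}\min_{x\in\cX}S(x).
\]
Lemma~\ref{lem:finite}(a) gives $\grow_n\le(n-1)\log|\cX|$. The constant e-variable gives $\grow_n\ge0$.

\emph{Step 2: the normalizer on the boundary.} Fix $\theta\in\Tbd$. Write $f=\log\ell_\theta$, $\psi=\log Z(\theta)$ and $h_i=\theta^\top x_i$, so that $f(x_i)=h_i-\psi$. We claim that $|\psi|\le L$.

We have $\E_\theta[f]=r$. The negative part of $f$ has mean at most $1/e$ under $P_\theta$, because $t\log t\ge-1/e$. Markov's inequality therefore gives $P_\theta(f>r+2)\le(r+1)/(r+2)$. Also $P_\theta(f<-r)\le e^{-r}$. So the set $A=\{x\in\cX:-r\le f(x)\le r+2\}$ has $P_\theta(A)\ge1/(2r)$, and
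\[
P_0(A)\ge\frac{e^{-r-2}}{2r}=\frac{r\,e^{-L}}{2e^2}\ge3e^{-L}.
\]
Thus $A$ contains at least $Ke^{-L}\ge r^3$ of the points $x_i$. Their values $h_i$ lie in an interval of length $2r+2$, and $r^3>10(2r+3)$. By Lemma~\ref{lem:lac}(c), one of them has $|h_i|<1$. It follows that $|\psi|\le r+3\le L$.

\emph{Step 3: the effect of the guards.} Since $f(x)\le-\log P_0(x)$ on $\cX$, we have $\theta^\top e_3\le L+\psi$ and $h_i-\kappa\,\theta^\top e_3\le1+\psi/T$. By Step 2, for all $i$,
\begin{equation}\label{eq:cap}
f(x_i)\le\kappa L+(\kappa-1)\psi+1+\psi/T\le L+4.
\end{equation}

\emph{Step 4: one e-variable for the whole boundary.} Define $s\ge1$ on $\cX$, independently of $\theta$, by
\[
s(x_i)=\min(K/i,\,e^L),\qquad s(e_3)=e^L,\qquad s(g)=e^T/|\cG|\quad(g\in\cG).
\]
Then $\E_0[s]\le\int_0^1\min(1/t,e^L)\,dt+2=L+3$. We bound $\E_\theta[f-\log s]$ by splitting $\cX$ into four parts.
\begin{enumerate}
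\item At $e_3$, and at every $x_i$ with $f(x_i)\le0$, we have $f-\log s\le0$.
\item On $\cG$ we have $f-\log s\le\log|\cG|$, and \eqref{eq:event} gives $P_\theta(\cG)\le(r+1)/(T-\log|\cG|)$. Since $|\cG|\le2K$ and $T=K\ge e^r$, the contribution is at most $o(1)$.
\item Among the other $x_i$, take those for which $|h_i|<1$ and $i$ is not exceptional. By Lemma~\ref{lem:lac}(a), $h_j\ge h_i-5$ for all $j\le i$, so $iP_\theta(x_i)\le e^5$ and $\ell_\theta(x_i)\le2e^5K/i$. Together with \eqref{eq:cap}, this gives $f(x_i)-\log s(x_i)\le6$.
\item Each remaining $x_i$ has $0<f(x_i)\le L+4$, and either $|h_i|\ge1$ or $i$ is exceptional. By Lemma~\ref{lem:lac} there are at most $10(L+5)+2$ of them. Each has $P_\theta(x_i)\le e^{L+4}/K\le e^4/r^3$ and $f-\log s\le L+4$. Their contribution is at most $O(L^2/r^3)=o(1)$.
\end{enumerate}
Hence the e-variable $S_1=s/(L+3)$ satisfies, for every $\theta\in\Tbd$,
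\[
\E_\theta[\log S_1]\ge r-6-\log(L+3)-o(1)\ge r-\log r-7.
\]
For $n$ outcomes, take $S_n=\E_0[\prod_{k\le n}S_1(X_k)\mid Y]$. The conditional law of the sample given $Y$ does not depend on $\theta$. So Jensen's inequality gives $\E_\theta[\log S_n]\ge n\,\E_\theta[\log S_1]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:depth} and further discussion of Theorem~\ref{thm:plane}}\label{sec:depth}
\begin{proof}[Proof of Lemma~\ref{lem:depth}]
View $\nu$ as a finitely supported measure on the unit circle, with mass $\nu_j$ at $\theta_j/\|\theta_j\|$. All semicircles below are closed. The depth $\delta_j$ is the least mass of a semicircle containing $\theta_j/\|\theta_j\|$. Let $m$ be the least mass of any semicircle, so that $\delta_j\ge m$ for all $j$. If $m\ge1/3$, the sum in the lemma is at most $\log3<\log(2e)$.

Suppose that $m<1/3$, and put $\tau=(1-m)/2>m$. Take a semicircle of mass $m$, and let $\omega$ be a median of the restriction of $\nu$ to the complementary open arc. Any semicircle containing $\omega$ also contains the whole of that arc on one side of $\omega$. It therefore has mass at least $\tau$.

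Fix $t<\tau$. For each $j$ with $\delta_j\le t$, choose a semicircle of mass at most $t$ containing $\theta_j/\|\theta_j\|$. These semicircles all avoid $\omega$, so they all contain $-\omega$. If we cut the circle at $\omega$, they become finitely many intervals with a common point, and their union is covered by the leftmost and the rightmost one. Thus $\sum_{j:\delta_j\le t}\nu_j\le2t$. This sum is zero for $t<m$ and never exceeds one. Hence
\begin{align*}
\sum_j\nu_j\log\frac1{\delta_j}=\int_0^1\Big(\sum_{j:\delta_j\le t}\nu_j\Big)\frac{dt}t
&\le2(\tau-m)+\log\frac1\tau\\
&=\log(2e)-3m-\log(1-m)\le\log(2e).\qedhere
\end{align*}
\end{proof}
The constant in the lemma is sharp. For $k$ equally weighted distinct directions on a short arc, the depths are $\min(j,k+1-j)/k$, and the sum tends to $\log(2e)$. So any improvement of Theorem~\ref{thm:plane} must come from another step of its proof.

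\paragraph{Why the argument stops at $d=2$}
The one-dimensional proof of \citet{GHB24} rests on variation diminishing \citep{BJM81}, and thus on the order of the real line. Inequality \eqref{eq:master} involves only the \emph{directions} of the parameters, and for $d=2$ these still form a one-dimensional space. For $d=3$, take $k$ equally weighted distinct directions on a circular half-cone. Each can be cut off from the others by a plane through the origin, so every depth is $1/k$ and the sum is $\log k$. What remains in general is a bound in terms of the sample space.

\begin{proposition}\label{prop:finite}
Let $d$ be arbitrary, let $\cY$ be finite and let Condition SUR hold. Then $\growbd-\BF\le\log|\cY|$. For every $d\ge3$ there are such problems, with $|\cY|$ arbitrarily large, in which
\[
\growbd-\BF\ \ge\ \growbd-\grow\ \ge\ \log|\cY|-6\log\log|\cY|-8 .
\]
\end{proposition}
\begin{proof}
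The derivation of \eqref{eq:master} is valid for every $d$. For a given $W$, its left-hand side depends on the alternatives only through the mixture $\sum_jw_jP_{\theta'_j}$. This mixture lies in a simplex of dimension $|\cY|-1$. By Carath\'eodory's theorem we may rewrite it with $k\le|\cY|$ components before constructing $W$. Since $\delta_j\ge\nu_j$, the expectation subtracted in \eqref{eq:master} is then at most the expected entropy of the posterior, and so at most $\log|\cY|$. The minimax argument is unchanged. The second claim is Theorem~\ref{thm:notlf} with $n=1$.
\end{proof}
Measured against the size of the sample space, dimension three is thus already as bad as any dimension, to first order.

\section{Discussion, Conclusion, Future Work}
Under Condition SUR, the boundary theorem of \citet{GHB24} extends to the plane at a cost of at most $\log(2e)$, and a cost of $\log2$ cannot in general be avoided. From dimension three on there is no such extension, even for KL balls and finitely supported nulls. Theorem~\ref{thm:useless} also gives a reason to use $\Srel$ apart from its explicit form: it can be almost optimal where every boundary Bayes factor has almost no worst-case e-power.

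The nulls of Section~\ref{sec:space} have atoms at widely separated scales. They depend on the radius and, in Theorem~\ref{thm:useless}, on $R$, $N$ and $\epsilon$. They therefore rule out guarantees that are uniform over nulls. They do not conflict with the expansion $\grow_n=nr-\frac{d-1}2\log n+O(1)$ of \citet[Proposition 3]{GHB24}, in which the null is fixed while $n$ grows. Nor do they exclude exact boundary results for particular families.

We leave two questions open. The first is the best constant in Theorem~\ref{thm:plane}, which lies between $\log2$ and $1+\log2$. The second concerns KL balls at sample size $n$. For fixed $n$ and large $r$, Theorem~\ref{thm:notlf} shows that the boundary can overstate the optimal e-power by $(1-o(1))r$, the worth of one observation. We do not know whether, in a fixed dimension, the overstatement is always bounded by a constant multiple of $r+1$.

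\end{document}
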